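# Sparse regression with nearly linear sample size for arbitrary designs and random supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best subset selection predicts a $k$-sparse linear response from about $k\log p$ observations, however strongly the $p$ features are correlated. No polynomial-time method is known to match this, and there is evidence that roughly $k^2$ observations are needed when the design may depend on the support. We study an arbitrary design, a uniformly random support, and arbitrary coefficients on that support. In this setting a sample size polynomial in $k$ and $\log p$ was recently shown to suffice, under a mild bound on the condition number.

We prove that $O(k^{1+\eta}\log p)$ observations suffice for every $\eta>0$ and every fixed accuracy. The running time is linear in $p$ and polynomial in $k$ and the sample size, and the design is unrestricted. The exponent of $k$ cannot be less than one. The estimator is forward selection started from a random set of features. Its analysis rests on a decomposition that holds for every matrix: once a random set of columns is regressed out, a random support splits into groups of bounded size, and only limited cancellation between groups is possible.

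## 1 Introduction

The statistical cost of sparse prediction does not depend on how well conditioned the design is, but the guarantees of most efficient estimators do. The LASSO, for example, attains the optimal rate under a restricted eigenvalue condition (Bickel et al., 2009), which two nearly identical features can violate.

We work with the linear model

$$y=X\beta^*+\epsilon, \tag{1}$$

where $X\in\mathbb R^{n\times p}$ and $\beta^*$ is supported on a set $S$ of size $k$. Suppose that the signal and the noise have size at most one per observation. Exhaustive search then gives small prediction error once $n$ is of order $k\log p$. The obstacle for efficient methods is cancellation. Very large coefficients can combine into a response of ordinary size that is almost uncorrelated with every single feature.

Chandrasekaran, Meka and Stavropoulos (2025) showed that $\mathrm{poly}(k,\log p)$ observations suffice in polynomial time when $S$ is random. This leaves open whether efficient prediction on a typical support must lose a fixed power of $k$. We show that it need not.

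### 1.1 Motivating example: Random walk features

Let the features be the positions of a Gaussian random walk at times $1,\dots,p$. Among $k$ random times, some two are typically about $p/k^2$ apart. Their normalized difference is a legitimate signal, so a random support does not prevent cancellation.

Now regress out the positions at $m$ further random times. The residual features in different gaps are independent. If $m\gg k^{1+1/j}$, it is unlikely that any gap contains more than $j$ points of the support. The residual signal is then a sum of orthogonal pieces, each involving at most $j$ features.

This illustration uses the Markov property. Theorem 3 shows that a substitute for its conclusion holds for every design.

### 1.2 Problem formulation and proposed estimator

Let $x_1,\dots,x_p$ be the columns of $X$. For $A\subseteq[p]$, let $V(A)$ be the span of $\{x_i:i\in A\}$, and let $d(u,A)$ be the Euclidean distance from $u$ to $V(A)$. We write $\beta_A$ for $\beta$ with its entries outside $A$ set to zero. A *$q$-random subset* includes each element independently with probability $q$.

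The estimator takes as input $k$, an integer $j\ge1$, a confidence parameter $\delta\in(0,1/10)$, and an upper bound $\sigma>0$ on the noise level. Its tuning parameters $m$ and $\lambda$ are specified in Section 2.

1. Draw a $\min(1,m/p)$-random subset $T$ of $[p]$, called the **starting set**.
2. Let the **pool** $P$ be the union of $\lceil k/\delta\rceil$ independent uniform $k$-subsets of $[p]$. A **move** is a set $\{i\}\cup J$ with $i\in[p]$, $J\subseteq P$ and $|J|\le j(j-1)$.
3. Put $I_0=T$ and $I_{t+1}=I_t\cup G$, where the move $G$ minimizes $d(y,I_t\cup G)$. Stop when no move reduces the distance.
4. Let $\hat\beta$ be a least squares fit supported on $I_{\hat t}$, where

$$\hat t\in\arg\min_t\ \{d(y,I_t)^2+4\lambda t\}. \tag{2}$$

Each move has at most $j^2$ elements, and the number of moves is at most

$$D:=p\,(3k^2/\delta)^{j^2}.$$

Every step increases $\dim V(I_t)$, so there are at most $n$ steps. The estimator therefore uses $D\cdot\mathrm{poly}(n,j)$ arithmetic operations.

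### 1.3 Contributions

*We determine the exponent of $k$ in the sample size needed for polynomial-time prediction with an arbitrary design and a random support.*

- We give a prediction bound for every fixed design. It yields sample size $O(k^{1+\eta}\log p)$ at any fixed accuracy, with no dependence on a condition number or on the size of the coefficients.
- We give the same bound out of sample for Gaussian designs with an arbitrary unknown covariance.
- We prove a decomposition theorem for random sets of columns of an arbitrary matrix. Its trade-off between group size and the size of $T$ has the optimal exponent.

Section 1.4 reviews earlier results. Section 2 states and discusses the theorems, and Section 3 concludes. The proofs are in the Appendix.

### 1.4 Prior work

The closest work is that of Chandrasekaran et al. (2025), who showed that a random support can be exploited for a worst-case design. They obtain prediction error $\alpha$ in polynomial time from $\mathrm{poly}(k,\log p,1/\alpha)$ observations, for designs with condition number at most $2^{\mathrm{poly}(p)}$. We bring the exponent of $k$ arbitrarily close to one and remove the condition number. To our knowledge, earlier nearly linear bounds for random supports require incoherent columns (Tropp, 2008; Candès and Plan, 2009).

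For worst-case supports, efficient methods exploit structure in the design. Examples are clusters of features (Bühlmann et al., 2013), a bounded submodularity ratio (Das and Kempe, 2011), small treewidth (Kelner et al., 2021), and few outlying eigenvalues (Kelner et al., 2023). From the last paper we take the strategy of leaving a small set of features unpenalized and representing the rest of the signal in an enlarged dictionary.

Lower bounds for worst-case supports include those of Zhang et al. (2014), Gupte et al. (2024) and Lin et al. (2026). Buhai et al. (2024) and Kelner et al. (2024) give evidence that efficient prediction with Gaussian designs needs roughly $k^2$ observations. In their instances the covariance depends on the support. Our results show that this dependence is essential.

Our proof uses the expectation threshold theorem of Park and Pham (2024) and the matrix Laplace transform method (Tropp, 2012). It also uses barycentric spanners (Awerbuch and Kleinberg, 2008), sample compression (Floyd and Warmuth, 1995), and the analysis of greedy regression by Barron et al. (2008). Lemma 5 is related to restricted invertibility (Bourgain and Tzafriri, 1987; Naor and Youssef, 2017).

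## 2 Assumptions and Main Results

Throughout, $\|\cdot\|$ is the Euclidean norm, $p\ge2$, and $C,C'$ are absolute constants that may change from line to line.

**Assumption 1.** The set $S$ is a uniform $k$-subset of $[p]$, independent of $X$.

**Remark.** Our guarantees hold simultaneously for all $\beta^*$ supported on $S$. The coefficients may therefore be chosen after seeing $X$ and $S$, so as to cancel as much as possible.

**Assumption 2.** The noise is independent of $(X,S)$, and $\mathbb E e^{\langle u,\epsilon\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^n$.

Let $C_0\ge1$ be the absolute constant in the Park–Pham theorem, which is stated in Appendix F. Let $M$ be the least integer $M\ge j$ with $2j(Mp)^je^{-M/(2j)}\le\delta$, so that $M\le Cj^2\log(jp/\delta)$. Set

$$s=\lceil4j(k+4\log(1/\delta))\rceil,\qquad K=(s/\delta)^{1/j},$$

$$m=C_0\,jMKs\log(2s),\qquad \lambda=\sigma^2\big(2j^2+3\log(2D)\big).$$

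With $L=\log(2k/\delta)$, our bounds involve

$$N_1=j^6L^3\,k\,(k/\delta)^{1/j}\log(p/\delta),\qquad N_2=(j+1)^{2j+5}L\,k\log(p/\delta).$$

All probabilities include the randomness of the estimator.

**Theorem 1.** *Let $X$ be any matrix, and suppose Assumptions 1 and 2 hold. With probability at least $1-8\delta$, for every $\beta^*$ supported on $S$ with $\|X\beta^*\|\le R\sqrt n$,*

$$\frac1n\|X(\hat\beta-\beta^*)\|^2\le C\left(\frac{\sigma^2N_1}{n}+\sigma R\sqrt{\frac{N_2}{n}}\right). \tag{3}$$

For a positive semidefinite matrix $\Sigma$, write $\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ arbitrary and unknown. Let $n\ge C'(N_1+N_2R^2/\sigma^2)$. With probability at least $1-10\delta$, for every $\beta^*$ supported on $S$ with $\|\beta^*\|_\Sigma\le R$, the error $\|\hat\beta-\beta^*\|_\Sigma^2$ is at most the right side of (3).*

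Taking $j=\lceil2/\eta\rceil$ gives the following sample size.

**Corollary 1.** *Fix $\eta\in(0,1]$ and $\delta$, and let $R=\sigma=1$. In either theorem, the prediction error is at most $\alpha\in(0,1)$ as soon as*

$$n\ge C_{\eta,\delta}\,\frac{k^{1+\eta}\log p}{\alpha^2}.$$

*The estimator uses $p\,(k/\delta)^{O(1/\eta^2)}\mathrm{poly}(n)$ arithmetic operations.*

The main step is a statement about matrices alone. Define

$$\Lambda=3(j+1)^{2j}\log(2s/\delta).$$

**Theorem 3.** *Let $X$ be any matrix, and suppose Assumption 1 holds. With probability at least $1-5\delta$ over $(S,T)$, there is a partition $\mathcal A$ of $S$ into sets of size at most $j$ such that*

$$\sum_{A\in\mathcal A}d(X\beta_A,T)^2\le\Lambda\|X\beta\|^2\qquad\text{for all }\beta\text{ supported on }S. \tag{4}$$

**Remark.** The estimator never computes this partition. It uses only the following consequence, which expresses the signal in terms of moves.

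**Lemma 1.** *Under the conditions of Theorem 3, with probability at least $1-6\delta$ over $(S,T,P)$, every $v\in V(S)$ is a finite sum $v=v_0+\sum_lu_l$. Here $v_0\in V(T)$, each $u_l$ lies in $V(T\cup G_l)$ for some move $G_l$, and*

$$\sum_l\|u_l\|\le3j\sqrt{k\Lambda}\,\|v\|.$$

### 2.1 Discussion of main results

**Role of $T$.** The starting set accounts for linear dependencies that occur in many random sets of columns. Fitting it costs about $\sigma^2|T|/n$, which is the first term in (3). The dependencies it misses are rare, and the proof confines them to small groups.

**Role of $P$.** Searching over all groups of size $j$ would take time $p^j$. The pool supplies substitutes for the other members of a group, which makes the running time linear in $p$.

**Role of $j$.** A larger $j$ trades computation for observations. At fixed $\delta$ and $\alpha$, the choice $j\asymp\sqrt{\log k}$ gives sample size $k^{1+o(1)}\log p$ in time $p\,k^{O(\log k)}\mathrm{poly}(n)$. If $k\to\infty$ and $k=p^{o(1)}$, a sufficiently slowly growing $j$ gives sample size $k^{1+o(1)}\log p$ in time $p^{1+o(1)}\mathrm{poly}(n)$.

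**Dependence on accuracy.** The second term in (3) is a slow rate. Corollary 1 therefore has $\alpha^{-2}$ where exhaustive search has $\alpha^{-1}$. Our optimality claim concerns the dependence on $k$ and $p$ at fixed accuracy and signal-to-noise ratio.

### 2.2 Specific design structures

#### 2.2.1 Isotropic design

Let $\Sigma=I$ and let the noise be standard Gaussian. Randomly permuting the columns turns any fixed support into one satisfying Assumption 1, so the usual minimax lower bound applies.

For $k\le p/C$, the $k$-sparse unit vectors contain a constant-separated set whose log-cardinality is of order $k\log(p/k)$ (Raskutti et al., 2011). The corresponding distributions have pairwise Kullback–Leibler divergence at most $2n$. By Fano's inequality, every estimator needs $n=\Omega(k\log(p/k))$ when $\alpha$ and $\delta$ are small constants. Thus the exponent $1+\eta$ in Corollary 1 cannot be replaced by a number below one.

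#### 2.2.2 Block design

Split the columns into mutually orthogonal blocks of size $j+1$. Within each block, let the columns sum to zero, with any $j$ of them linearly independent. If $S$ contains a whole block that is disjoint from $T$, then (4) fails for the indicator vector of that block, whatever the value of $\Lambda$.

Fix any $T$ with $|T|\le p/(2j+2)$, and let $k\ge2j$. The number of such blocks has mean

$$\mu\ge\frac{p}{2j+2}\left(\frac{k}{2p}\right)^{j+1}.$$

The events that different blocks lie in $S$ are negatively correlated. By Chebyshev's inequality, there is at least one such block with probability at least $1-1/\mu$. For large $k$, we can take $p$ of order $k^{1+1/j}$ with $\mu\ge10$. Hence the exponent $1+1/j$ in the size of $T$ is optimal for Theorem 3.

## 3 Conclusion

For every design and most supports, polynomial-time prediction at fixed accuracy needs only a factor $k^\eta$ more than $k\log p$ observations. The reason is that a random set of columns absorbs all severe cancellation except within groups of bounded size. It remains open whether the fast rate $\sigma^2k\log p/n$ can be approached at every signal strength. It is also open whether $k^\eta$ can be replaced by a polylogarithmic factor in polynomial time.

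## Appendix A. Proof of Theorem 1

We combine Lemma 1 with a greedy approximation argument in the style of Barron et al. (2008).

**Noise.** Under Assumption 2, a fixed orthogonal projection $\Pi$ of rank at most $r$ satisfies

$$\mathbb P\big(\|\Pi\epsilon\|^2>\sigma^2(2r+3z)\big)\le e^{-z}\qquad(z>0)$$

by Hsu et al. (2012, Theorem 2.1). Define

$$r_t=|T|+k+tj^2,\qquad z_t=t\log(2D)+\log(2/\delta),\qquad \nu=\sigma^2(2r_0+3z_0).$$

Then $\sigma^2(2r_t+3z_t)=\nu+\lambda t$ and $\sum_{t\ge0}D^te^{-z_t}=\delta$. Condition on $(S,T,P)$ and take a union bound. With probability at least $1-\delta$, for all $t\ge0$ and all moves $G_1,\dots,G_t$, the projection $\Pi$ onto $V(T\cup S\cup G_1\cup\dots\cup G_t)$ satisfies

$$\|\Pi\epsilon\|^2\le\nu+\lambda t. \tag{5}$$

By a Chernoff bound, $|T|\le2m$ except with probability $e^{-m/3}\le\delta$. We work on these two events and the event of Lemma 1. Together they have probability at least $1-8\delta$, and none depends on $\beta^*$.

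**Progress along the path.** Put $v=X\beta^*$ and $B=3j\sqrt{k\Lambda}\|v\|$. Keep $I_t$ constant after the path stops, so that $\hat t$ minimizes (2) over all $t\ge0$. Let $\rho_t$ be the residual of $y$ after projection onto $V(I_t)$, and set

$$e_t=\|\rho_t\|^2-\|\epsilon\|^2,\qquad \gamma_t=e_t-e_{t+1}.$$

For any move $G$, the projection of $\rho_t$ onto $V(I_t\cup G)$ has squared norm $d(y,I_t)^2-d(y,I_t\cup G)^2\le\gamma_t$. Also $\rho_t\perp V(T)$. Lemma 1 therefore gives $\langle\rho_t,v\rangle\le B\sqrt{\gamma_t}$. On the other hand,

$$\langle\rho_t,v\rangle=\|\rho_t\|^2-\langle\rho_t,\epsilon\rangle\ge e_t/2.$$

Thus $e_t\le2B\sqrt{\gamma_t}$. If $B=0$, this gives $e_t\le0$. If $B>0$ and $e_{t+1}>0$, it gives

$$\frac1{e_{t+1}}-\frac1{e_t}\ge\frac{\gamma_t}{e_t^2}\ge\frac1{4B^2}.$$

Since $e_t$ is nonincreasing, $e_t\le4B^2/t$ for all $t\ge1$. Comparing $\hat t$ with $t=\lfloor B/\sqrt\lambda\rfloor+1$ in (2), we obtain

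$$e_{\hat t}+4\lambda\hat t\le8B\sqrt\lambda+4\lambda. \tag{6}$$

**Final bound.** Let $\Delta=X\hat\beta-v$, which lies in $V(I_{\hat t}\cup S)$. By (5),

$$e_{\hat t}=\|\Delta\|^2-2\langle\epsilon,\Delta\rangle\ge\tfrac12\|\Delta\|^2-2(\nu+\lambda\hat t).$$

Together with (6), this yields

$$\|\Delta\|^2+4\lambda\hat t\le4\nu+8\lambda+16B\sqrt\lambda.$$

The parameters satisfy

$$s\le CjkL,\qquad K\le CL(k/\delta)^{1/j},\qquad \log(2s/\delta)\le CjL,$$

$$M\le Cj^3\log(p/\delta),\qquad \lambda\le C\sigma^2j^2\log(p/\delta).$$

It follows that $m\le CN_1$, that $\nu+\lambda\le C\sigma^2N_1$, and that $B^2\lambda\le C\sigma^2N_2\|v\|^2$. Consequently

$$\|\Delta\|^2+\nu+\lambda\hat t\le C\big(\sigma^2N_1+\sigma\|X\beta^*\|\sqrt{N_2}\big). \tag{7}$$

Dividing by $n$ proves (3). ∎

## Appendix B. Proof of Theorem 2

The sets $I=T\cup S\cup G_1\cup\dots\cup G_t$ form a family that is independent of $X$. Fix one of them. By the singular value bounds for Gaussian matrices (Davidson and Szarek, 2001, Theorem II.13), with probability at least $1-2e^{-z_t}$,

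$$\big|\,\|X\beta\|-\sqrt n\|\beta\|_\Sigma\,\big|\le(\sqrt{r_t}+\sqrt{2z_t})\,\|\beta\|_\Sigma\qquad\text{for all }\beta\text{ supported on }I. \tag{8}$$

Hence (8) holds for all $t$ and all such $I$ with probability at least $1-2\delta$. We have $(\sqrt{r_t}+\sqrt{2z_t})^2\le2(\nu+\lambda t)/\sigma^2$. So the factor on the right of (8) is at most $\sqrt n/2$ whenever $\nu+\lambda t\le\sigma^2n/8$.

For $C'$ large enough this condition holds at $t=0$, which gives $\|X\beta^*\|\le\frac32R\sqrt n$. Now apply (7) conditionally on $X$. The assumed sample size makes its right side at most $\sigma^2n/8$, so the condition also holds at $t=\hat t$. Therefore

$$\|\hat\beta-\beta^*\|_\Sigma^2\le\frac4n\|X(\hat\beta-\beta^*)\|^2,$$

and (7) completes the proof. ∎

## Appendix C. Proof of Theorem 3

If $m\ge p$, then $T=[p]$ and the left side of (4) vanishes. Assume $m<p$, and set

$$q=s/p,\qquad a=Kq,\qquad b=C_0a\log(2s).$$

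Then $q\le a\le b=m/(jMp)<1$. We begin with convenient constructions of $T$ and $S$.

**Construction of $T$.** Let $Z_{t,l}$, for $t\in[j]$ and $l\in[M]$, be independent $b$-random subsets of $[p]$. Put

$$T_0=\emptyset,\qquad T_t=T_{t-1}\cup Z_{t,1}\cup\dots\cup Z_{t,M}.$$

The set $T_j$ includes each index independently with probability at most $jMb=m/p$. We may therefore couple it with $T$ so that $T_j\subseteq T$.

**Construction of $S$.** Independently, let $U$ be a $q$-random subset of $[p]$, and let $S_0$ be a $1/(2j)$-random subset of $U$. If $|S_0|\ge k$, let $S$ be a uniform $k$-subset of $S_0$. Otherwise let $S$ be a uniform $k$-subset of $[p]$. By symmetry, $S$ is uniform. Since $\mathbb E|S_0|\ge2k+8\log(1/\delta)$, Chernoff bounds give

$$\mathbb P(S\not\subseteq S_0)\le\delta,\qquad \mathbb P(|U|>2s)\le\delta. \tag{9}$$

**Definition 1.** Let $Q\subseteq[p]$ with $1\le|Q|\le j$. A set $H\subseteq[p]\setminus Q$ *interferes with* $Q$ if there are $t\in[j]$ and $u\in V(Q)$ such that

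$$d(u,T_t)>j\,d(u,T_{t-1}\cup H).$$

We call $Q$ *closed* if $Q\subseteq U$ and $U\setminus Q$ does not interfere with $Q$.

Enlarging $H$ preserves interference. The first two lemmas show that a fresh random set often fails to interfere, and that closed sets consequently cover $U$.

**Lemma 2.** *With probability at least $1-\delta$, the sets $T_1,\dots,T_j$ have the following property. For every $Q$ with $1\le|Q|\le j$, an independent $b$-random subset of $[p]\setminus Q$ interferes with $Q$ with probability at most $1/2$.*

**Lemma 3.** *Fix $T_1,\dots,T_j$ with the property in Lemma 2. The probability that $|U|\le2s$ and some element of $U$ lies in no closed set is at most $\delta$.*

Closed sets may overlap. The next lemma extracts a partition from them.

**Lemma 4.** *Suppose every element of $U$ lies in a closed set. Then $U$ has a partition $\mathcal B$ into sets of size at most $j$, determined by $(X,U,T_1,\dots,T_j)$, such that*

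$$d(u,T_j)\le(j+1)^j\,d(u,U\setminus A)\qquad\text{for all }A\in\mathcal B,\ u\in V(A).$$

This controls one group at a time. Because $S_0$ is a random subset of $U$, we can sum over the groups at only a logarithmic cost.

**Lemma 5.** *Fix $U$ with $|U|\le2s$ and a partition $\mathcal B$ of $U$ into sets of size at most $j$. With probability at least $1-\delta$ over $S_0$,*

$$\sum_{A\in\mathcal B}d(X\beta_A,U\setminus A)^2\le3\log(2s/\delta)\,\|X\beta\|^2\qquad\text{for all }\beta\text{ supported on }S_0.$$

The partition in Lemma 4 is determined before $S_0$ is drawn from $U$, so Lemma 5 applies to it. By (9) and Lemmas 2–5, with probability at least $1-5\delta$, every $\beta$ supported on $S$ satisfies

$$\sum_{A\in\mathcal B}d(X\beta_A,T)^2\le(j+1)^{2j}\sum_{A\in\mathcal B}d(X\beta_A,U\setminus A)^2\le\Lambda\|X\beta\|^2.$$

Take $\mathcal A$ to consist of the nonempty sets $A\cap S$ with $A\in\mathcal B$. ∎

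## Appendix D. Proof of Lemma 1

**Substitutes from the pool.** Condition on $T$. For $i\in[p]$ and $H\subseteq[p]$, define

$$f_i(H)=\min\{d(x_i,T\cup J):J\subseteq H\setminus\{i\},\ |J|\le j-1\}.$$

This function is nonincreasing in $H$.

Given $i\in S$, the set $S\setminus\{i\}$ is a uniform $(k-1)$-subset of $[p]\setminus\{i\}$. Each of the $\lceil k/\delta\rceil$ sets forming $P$ contains an independent subset with the same law. To obtain it, delete $i$ if it is present, and delete a random element otherwise.

If $f_i(S)<f_i(P)$, then $S\setminus\{i\}$ is the unique minimizer of $f_i$ among these exchangeable sets. This has conditional probability at most $\delta/k$. Since $\sum_i\mathbb P(i\in S)=k$, with probability at least $1-\delta$,

$$f_i(P)\le f_i(S)\qquad\text{for all }i\in S. \tag{10}$$

**Representing one group.** Assume (4) and (10), and write $v=X\beta$ with $\beta$ supported on $S$. Fix $A\in\mathcal A$. Let $w_A$ be the residual of $X\beta_A$ after projection onto $V(T)$, so that $\|w_A\|=d(X\beta_A,T)$.

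For $i\in A$, let $J_i\subseteq P$ attain $f_i(P)$. Let $g_i$ be the residual of $x_i$ after projection onto $V(T\cup J_i)$. By (10),

$$|\beta_i|\,\|g_i\|\le|\beta_i|\,d\big(x_i,T\cup(A\setminus\{i\})\big)=d\big(X\beta_A,T\cup(A\setminus\{i\})\big)\le\|w_A\|.$$

Now write

$$w_A=\sum_{i\in A}\beta_ig_i+w_A'.$$

Each $g_i$ lies in $V(T\cup\{i\}\cup J_i)$, and $\{i\}\cup J_i$ is a move. The remainder $w_A'$ lies in $V(T\cup\bigcup_{i\in A}J_i)$. The set $\bigcup_{i\in A}J_i$ consists of at most $j(j-1)$ pool elements, so it is contained in a move. By the triangle inequality, $\|w_A'\|\le(j+1)\|w_A\|$. The terms in this representation thus have total norm at most $(2j+1)\|w_A\|\le3j\|w_A\|$.

**Summing over groups.** We have $v-\sum_Aw_A\in V(T)$. There are at most $k$ groups, so (4) and the Cauchy–Schwarz inequality give $\sum_A\|w_A\|\le\sqrt{k\Lambda}\|v\|$. ∎

## Appendix E. Proof of Lemma 2

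Fix $t$ and $Q$, and condition on $T_{t-1}$. For $l\in[M]$ and $\tau\in[M]^j$, define seminorms on $V(Q)$ by

$$\phi_l(u)=d(u,T_{t-1}\cup Z_{t,l}),\qquad \psi_\tau(u)=d(u,T_{t-1}\cup Z_{t,\tau_1}\cup\dots\cup Z_{t,\tau_j}).$$

We first show that there is always a tuple $\tau$ with

$$\psi_\tau\le j\phi_l\qquad\text{for every }l\in[M]. \tag{11}$$

Let $r=\dim V(Q)\le j$. The case $r=0$ is trivial. For $\theta>0$, let $E_l$ be the unit ball of the norm $\phi_l+\theta\|\cdot\|$ on $V(Q)$. Choose $u_1,\dots,u_r$ in the compact set $\bigcup_lE_l$ to maximize $|\det(u_1,\dots,u_r)|$. By Cramer's rule, every $u\in\bigcup_lE_l$ is a combination of $u_1,\dots,u_r$ with coefficients in $[-1,1]$.

Choose $\tau$ so that $u_h\in E_{\tau_h}$ for $h\le r$. Then $\psi_\tau(u_h)\le1$, and hence $\psi_\tau\le j$ on $\bigcup_lE_l$. By homogeneity, $\psi_\tau\le j(\phi_l+\theta\|\cdot\|)$ for every $l$. Some tuple occurs along a sequence $\theta\to0$, which proves (11).

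Let $Z$ be a fresh $b$-random subset of $[p]$. Call $\tau$ *poor* if

$$\mathbb P_Z\big(\exists u\in V(Q):\ \psi_\tau(u)>j\,d(u,T_{t-1}\cup Z)\big)>\frac1{2j}.$$

For a fixed $\tau$, being poor depends only on the sets indexed by $\tau$. At least $M-j$ of the remaining sets are independent copies of $Z$. So the probability that $\tau$ is poor and satisfies (11) is at most

$$\big(1-\tfrac1{2j}\big)^{M-j}\le2e^{-M/(2j)}.$$

Take a union bound over $M^j$ tuples, at most $p^j$ sets $Q$, and $j$ values of $t$. By the choice of $M$, with probability at least $1-\delta$, every pair $(t,Q)$ has a tuple that is not poor.

For that tuple, $d(u,T_t)\le\psi_\tau(u)$ on $V(Q)$. Moreover, $d(u,T_{t-1}\cup Z)\le d(u,T_{t-1}\cup(Z\setminus Q))$. Thus $Z\setminus Q$ interferes with $Q$ at a given level $t$ with probability at most $1/(2j)$. Summing over $t$ proves the lemma. ∎

## Appendix F. Proof of Lemma 3

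We use Theorem 1.1 of Park and Pham (2024) in the following form.

**Theorem (Park–Pham).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal H$ be a family of subsets of a finite set $\Omega$, each of size at most $\ell$, where $\ell\ge3$. Let $a>0$ and $b=C_0a\log\ell\le1$. Suppose a $b$-random subset of $\Omega$ contains a member of $\mathcal H$ with probability at most $1/2$. Then there is a family $\mathcal J$ of subsets of $\Omega$ such that every member of $\mathcal H$ contains a member of $\mathcal J$, and*

$$\sum_{J\in\mathcal J}a^{|J|}\le\frac12. \tag{12}$$

For each $Q$ with $1\le|Q|\le j$, take $\Omega=[p]\setminus Q$, and let $\mathcal H$ consist of the sets of size at most $2s$ that interfere with $Q$. The hypothesis follows from Lemma 2 and the monotonicity of interference. Call the resulting family $\mathcal J_Q$. It does not depend on $U$, and by (12) its members are nonempty.

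A *chain from $i$* is a sequence $Q_0=\{i\},Q_1,\dots,Q_h$ such that, for every $l<h$,

$$|Q_l|\le j\qquad\text{and}\qquad Q_{l+1}=Q_l\cup J\ \text{ for some }J\in\mathcal J_{Q_l}.$$

Each added set is disjoint from the current one. Induction on $h$ using (12) therefore gives

$$\sum_{\text{chains from }i\text{ of length }h}a^{|Q_h|-1}\le2^{-h}. \tag{13}$$

Suppose that $|U|\le2s$ and that $i\in U$ lies in no closed set. Whenever $i\in Q_l\subseteq U$ and $|Q_l|\le j$, the set $U\setminus Q_l$ interferes with $Q_l$, so it contains a member of $\mathcal J_{Q_l}$. We can thus extend a chain from $i$ inside $U$ until $|Q_h|\ge j+1$.

For a fixed chain with $|Q_h|\ge j+1$,

$$\mathbb P(Q_h\subseteq U)=q\,(a/K)^{|Q_h|-1}\le qK^{-j}a^{|Q_h|-1}.$$

Summing over $i$ and all such chains with (13) bounds the required probability by

$$pqK^{-j}\sum_{h\ge1}2^{-h}=sK^{-j}=\delta.\qquad∎$$

## Appendix G. Proof of Lemma 4

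For $\beta$ supported on $U$, write $[\beta]_t=d(X\beta,T_t)$. These seminorms are nonincreasing in $t$, and $[\beta]_0=\|X\beta\|$. If $Q$ is closed, then for every $t\in[j]$,

$$[\beta_Q]_t\le j\,d\big(X\beta_Q,T_{t-1}\cup(U\setminus Q)\big)=j\,d\big(X\beta,T_{t-1}\cup(U\setminus Q)\big)\le j[\beta]_{t-1}.$$

By the triangle inequality, $[\beta_{U\setminus Q}]_t\le(j+1)[\beta]_{t-1}$. So if $W$ is a closed set, or the complement in $U$ of a closed set, then

$$[\beta_W]_t\le(j+1)[\beta]_{t-1}\qquad\text{for all }t\in[j]\text{ and all }\beta\text{ supported on }U. \tag{14}$$

Call two elements of $U$ equivalent if they belong to exactly the same closed sets. Let $\mathcal B$ be the partition into equivalence classes. Each class $A$ is contained in some closed set $Q$, so $|A|\le j$.

For each of the at most $j-1$ elements $l\in Q\setminus A$, some closed set or complement of a closed set contains $A$ and excludes $l$. Hence $A=W_1\cap\dots\cap W_j$, where each $W_t$ satisfies (14) and we repeat $Q$ if necessary. Restricting $\beta$ successively to $W_1,\dots,W_j$ gives

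$$d(X\beta_A,T_j)=[\beta_A]_j\le(j+1)^j\|X\beta\|.$$

The left side does not depend on the entries of $\beta$ in $U\setminus A$. Minimizing the right side over those entries proves the lemma. ∎

## Appendix H. Proof of Lemma 5

We work in the Euclidean space $V(U)$, which has dimension at most $2s$ and may be assumed nonzero. For $A\in\mathcal B$, let $\Pi_A$ be the projection onto the orthogonal complement of $V(U\setminus A)$ in $V(U)$. For $\beta$ supported on $U$,

$$\|\Pi_AX\beta\|=d(X\beta_A,U\setminus A).$$

Define $\zeta_A=\log(3/2)$ if $A$ meets $S_0$, and $\zeta_A=-\log2$ otherwise. These variables are independent. Each $A$ meets $S_0$ with probability at most $|A|/(2j)\le1/2$, so $\mathbb Ee^{\zeta_A}\le1$. Therefore

$$\log\mathbb E\exp(\zeta_A\Pi_A)=(\log\mathbb Ee^{\zeta_A})\,\Pi_A\preceq0.$$

Put $Y=\sum_A\zeta_A\Pi_A$. Subadditivity of matrix cumulant generating functions (Tropp, 2012, Lemma 3.4) gives

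$$\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}\exp\Big(\sum_A\log\mathbb E\exp(\zeta_A\Pi_A)\Big)\le2s.$$

By Markov's inequality, the largest eigenvalue of $Y$ is at most $\log(2s/\delta)$ with probability at least $1-\delta$.

Let $\beta$ be supported on $S_0$, and put $v=X\beta$. If $A$ does not meet $S_0$, then $\Pi_Av=0$. All the negative terms in $v^\top Yv$ therefore vanish, and

$$\log(3/2)\sum_A\|\Pi_Av\|^2=v^\top Yv\le\log(2s/\delta)\,\|v\|^2.$$

The lemma follows because $1/\log(3/2)<3$. ∎
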